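# Sharp Trajectory Requirements for Parameter Recovery via Isometric Aliasing

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who observes $m$ independent trajectories of length $T$ can hope to recover $p$ parameters with squared error $p/(mT)$, even when the process does not mix. The Hellinger localization framework of Shekhtman, Zhou, Ziemann, Matni and Tu attains this rate, up to logarithms, from moment bounds on the score and the observed information. Without a concave log-likelihood, however, it asks for $m\gtrsim pT\log(mT)$ trajectories. Its authors conjectured that the factor $T$ is an artifact of their proof.

In this work, we determine how far this requirement can be lowered. Under the framework's hypotheses only the logarithm can be removed: we construct Gaussian models with Fisher information exactly $TI_p$ in which no estimator beats the rate $p/m$ until $m$ is of order $pT$. If the hypotheses hold on every prefix of the trajectory, then order $p+\log\log T$ trajectories suffice, and the iterated logarithm is necessary. Both results follow from one formula, which is sharp in the dimension, the moment bound, the confidence level and the spacing of the horizons at which the hypotheses hold. Maximum likelihood does not achieve this formula. We exhibit a stationary Markov chain on which it needs order $p\log T$ trajectories, while a sample average needs only a constant number.

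## 1 Introduction

Sequential data often comes as many independent runs of one stochastic process. Independence across runs can replace the mixing assumptions needed to learn from a single run. Treating each run as one data point gives squared parameter error of order $p/m$, whereas asymptotic normality predicts $p/(mT)$. How many runs are needed before the better rate becomes available?

For linear regression, this number does not grow with $T$ [2]. For general likelihoods, Shekhtman et al. [1] first bound the Hellinger error of the maximum likelihood estimator (MLE) on path space, and then expand the Hellinger distance quadratically. The expansion is valid within distance of order $T^{-1/2}$ of the truth. To place the MLE in this region they need $m\gtrsim p\log(mT)$ when the log-likelihood is concave, and $m\gtrsim pT\log(mT)$ otherwise. The second condition excludes datasets made of a few long trajectories. They expect its linear dependence on $T$ to be removable and leave this open [1, Sections 3.4 and 5(b)].

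In this work, we resolve the question. The answer depends on the prefix lengths $T_1<\dots<T_K=T$ at which the framework's hypotheses hold. Put $T_0=1$, and sort the ratios $T_k/T_{k-1}\ge2$ as $r_{(1)}\ge\dots\ge r_{(K)}$. With moment bound $B$ and failure probability $\delta$, the worst-case number of trajectories needed to reach the quadratic region is, up to constants,

$$
B^2\max_{1\le j\le K} r_{(j)}\Big(p+\log\frac j\delta\Big).
$$

Above this number, the rate $(p+\log(1/\delta))/(mT)$ is attained with no further logarithms.

Our lower bounds come from a construction that we call *isometric aliasing*. It maps $\mathbb R^p$ into Euclidean space, preserving the lengths of curves and with curvature independent of $p$, so that an arbitrary separated set collapses to one point. A Gaussian model with this mean has the same Fisher information as a location model, but cannot distinguish the points of the set.

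We develop three consequences.

1. **Hypotheses at the final horizon, as in [1].** The worst-case risk stays at $p/m$ until $m\asymp B^2pT$, and then falls by a factor of $T$.
2. **Hypotheses at every horizon.** Order $B^2(p+\log\log T)$ trajectories suffice. For one fixed process, a small multiple of $\log\log T$ trajectories leaves an error of $T^{-o(1)}$.
3. **Maximum likelihood.** With hypotheses at every horizon, the factor $T$ does disappear for the estimator of [1]. The remaining requirement of $p\log T$ is necessary for that estimator, and also for the exact MLE.

**Paper organization.** Section 2 discusses earlier work. Section 3 states and proves the general theorem, with a scalar example preceding the lower bound. Section 4 treats the three cases above, and Section 5 lists open questions. Appendix A contains the testing inequalities that we use.

## 2 Related Work

We begin with learning from trajectories. Tu, Frostig and Soltanolkotabi [2] prove upper and lower bounds for linear regression, with a transition when $m$ reaches the covariate dimension. Zhou and Tu [3] sharpen the instance dependence for linear systems, and Ziemann et al. [4] treat the square loss over nonlinear classes. We know of no improvement to the trajectory requirement of [1] for general non-log-concave families, and of no lower bound for it.

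Next, it has long been known that a nonlinear model can miss its Cramér–Rao bound because distant parameters produce similar signals. This is the threshold effect of communication theory [5, 6, 7], and it is the mechanism behind our lower bounds. The closest example we know is due to Hradil and Řeháček [8], who argue that a scalar oscillating density with Fisher information of order $N^2$ needs order $N^2$ samples. Section 3.3 is a trajectory version of this known phenomenon. Rasooli and Narimani [9] find minimax rates for Gaussian models built on a fixed curve with finitely many self-intersections. We instead characterize the worst case over a class of models, which requires exponentially many aliases in the dimension, at many scales.

Coarse-to-fine estimation is standard in phase estimation [10, 11], where a union bound over $K$ scales costs $\log K$ repetitions per scale. Labib [12] studies aliasing in such schedules. Our upper bound combines this idea with the test-based estimators of Le Cam and Birgé [13, 14], using a test of Suresh [15]. Our construction starts from the flat tori of bounded curvature studied by Gromov [16], and absorbs a length deficit by a rotation, in the spirit of Nash [17].

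Finally, examples in which maximum likelihood fails are classical [14, 18]. Ours keeps all the regularity hypotheses of [1] and matches their sufficient condition once the factor $T$ is removed.

## 3 Problem Setup and General Framework

**Notation.** Let $\Theta$ be the closed unit ball of $\mathbb R^p$. We write $\partial_v$ for the derivative in direction $v$, and $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$. The Hellinger distance between densities is $\mathrm d_H(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. A set is *$\ell$-separated* if its distinct points are at distance at least $\ell$. Throughout, $\delta\in(0,1/4]$ and

$$
\bar p:=p+\log(1/\delta).
$$

Positive constants $c,C$ may change between occurrences. In upper bounds they depend only on the number $\kappa$ below, and in lower bounds they are universal.

### 3.1 Regularity in Multi-Trajectory Settings

Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$ be a family of laws of a process $(z_t)_{t\ge1}$. Write $p_\theta^t$ for the density of $z_{1:t}$ with respect to a measure not depending on $\theta$. Let $\mathcal I_t(\theta)$ be its Fisher information, and put $\mathrm d_t(\theta,\theta')=\mathrm d_H(p^t_\theta,p^t_{\theta'})$.

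We assume that $\theta\mapsto\sqrt{p_\theta^t(z)}$ is $C^2$ near $\Theta$, and that its first two derivatives vanish at its zeros. For positive densities this is the smoothness assumption of [1]. Following [1, Proposition 3.9], let $B_{1,t}$ and $B_{2,t}$ be the least numbers such that, for all $\theta\in\Theta$ and $v\in\mathbb R^p$,

$$
\|\partial_v\log p^t_\theta\|_{L^4(p_\theta^t)}\le B_{1,t}\|v\|_{\mathcal I_t(\theta)},\qquad
\|\partial_v^2\log p^t_\theta\|_{L^2(p_\theta^t)}\le B_{2,t}\|v\|^2_{\mathcal I_t(\theta)}.
$$

**Definition 3.1 (Regularity).** Let $\kappa,B\ge1$. The family $\mathcal P$ is *$(\kappa,B)$-regular at horizon $t$* if, for all $\theta,\theta'\in\Theta$:

- (a) $\kappa^{-1}\|\theta-\theta'\|\le \mathrm d_1(\theta,\theta')\le\kappa\|\theta-\theta'\|$;
- (b) $\kappa^{-2}tI_p\preceq\mathcal I_t(\theta)\preceq\kappa^2tI_p$;
- (c) $\max\{B_{1,t}^2,B_{2,t}\}\le B$.

Condition (a) is a global, two-sided form of the single-step identifiability in [1, Remark 3.12]. We index time so that $z_1$ is the first informative observation.

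The learner knows $\mathcal P$ and observes $m$ independent copies of $z_{1:T}$. The minimax risk is

$$
R_{m,T}(\mathcal P):=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat\theta-\theta\|^2>r\big)\le\delta\Big\}.
$$

**The existing guarantee.** Suppose that $\mathcal P$ is regular at horizon $T$, and that $\mathcal I_T/T$ is Lipschitz with a constant of order one. The non-log-concave case of [1, Section 3.4] then gives

$$
m\ge CB^2pT\log(mT/\delta)\quad\Longrightarrow\quad R_{m,T}(\mathcal P)\le \frac{Cp\log(mT/\delta)}{mT}. \tag{3.1}
$$

**Checkpoints.** Fix integers $1=T_0<T_1<T_2<\cdots$ with $r_k:=T_k/T_{k-1}\ge2$. A finite list can be continued by doubling. For $K\ge1$, sort $r_1,\dots,r_K$ as $r_{(1)}\ge\dots\ge r_{(K)}$ and define

$$
M_K:=B^2\max_{1\le j\le K}r_{(j)}(\bar p+\log j).
$$

The following is our main result.

**Theorem 3.2.**

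**(a)** If $\mathcal P$ is $(\kappa,B)$-regular at $T_1,\dots,T_K$, and $m\ge CM_K$, then

$$
R_{m,T_K}(\mathcal P)\le \frac{C\bar p}{mT_K}.
$$

Conversely, let $B\ge2$ and $B^2T_1\ge C_0$, where $C_0$ is universal. There is a family $\mathcal G$, depending only on $p$, $B$ and the checkpoints, which is $(3,B)$-regular at every $T_k$ with $k\ge1$. Its observations are independent Gaussian vectors of dimension $O(p^2)$, each with identity covariance and Fisher information $I_p$. For all $\delta$, all $k,K\ge1$ and **every** observed length $T$:

**(b)** If $m\le cM_K$, then $R_{m,T}(\mathcal G)\ge 1/(B^2T_K)$.

**(c)** If $m\le cB^2r_k\bar p$, then $R_{m,T}(\mathcal G)\ge c\min\{1,\ \bar p/(mT_{k-1})\}$.

**Remark 3.3.** Since $M_K\ge B^2\bar p$, parts (a) and (b) show that $M_K$ is the sample complexity of locating $\theta$ to within $1/(B\sqrt{T_K})$. This is the scale on which the quadratic expansion holds. Part (c) describes what happens below a large gap between checkpoints: the effective sample size is at most of order $mT_{k-1}$, however long the trajectories are.

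### 3.2 Upper Bounds via Localization along Prefixes

We first record a version of the local expansion of [1] whose hypothesis is stated in parameter space.

**Proposition 3.4.** Let $\mathcal P$ be $(\kappa,B)$-regular at horizon $t$. If $\|\theta-\theta'\|\le1/(2\kappa^3B\sqrt t)$, then

$$
\frac{\sqrt t}{4\kappa}\|\theta-\theta'\|\le \mathrm d_t(\theta,\theta')\le\kappa\sqrt t\,\|\theta-\theta'\|. \tag{3.2}
$$

*Proof.* Put $h_\theta=\sqrt{p^t_\theta}$ and $v=\theta'-\theta$. Then $\|\partial_vh_\theta\|_{L^2}=\frac12\|v\|_{\mathcal I_t(\theta)}$, and integrating along the segment gives the upper bound. Moreover,

$$
\partial_v^2h_\theta=h_\theta\Big(\tfrac12\partial_v^2\log p^t_\theta+\tfrac14(\partial_v\log p^t_\theta)^2\Big)
$$

has $L^2$ norm at most $\frac34B\kappa^2t\|v\|^2$ throughout $\Theta$. Taylor's formula and Minkowski's integral inequality give

$$
\mathrm d_t(\theta,\theta')\ge\frac{\sqrt t}{2\kappa}\|v\|-\frac38B\kappa^2t\|v\|^2\ge \frac{\sqrt t}{4\kappa}\|v\|.\qquad\square
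$$

The next result improves a preliminary estimate without using fresh data.

**Proposition 3.5.** Suppose that (3.2) holds whenever $\|\theta-\theta'\|\le\rho$, where $\rho\in(0,\infty]$. Given $u>0$, define $\eta>0$ by

$$
mt\eta^2=1280\kappa^2\big(p\log(161\kappa^2)+u+1\big),
$$

and assume $\eta\le\rho$. For every estimator $\tilde\theta$ there is an estimator $\hat\theta$, using the same $m$ trajectories, such that for all $\theta\in\Theta$,

$$
\mathbb P_\theta\big(\|\tilde\theta-\theta\|\le\rho/4,\ \|\hat\theta-\theta\|>2\eta\big)\le e^{-u}.
$$

*Proof.* Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\Theta$, with $\varepsilon=\eta/(40\kappa^2)$. Say that $s$ *beats* $s'$ if

$$
\sum_{i=1}^m\frac{p_s^t-p_{s'}^t}{p_s^t+p_{s'}^t}\big(z^{(i)}_{1:t}\big)>0,
$$

where $0/0=0$. Two points cannot beat each other. Call the points of $\mathcal N$ within $\rho/2$ of $\tilde\theta$ *candidates*. Output the first candidate, in a fixed order, that beats every candidate more than $\eta$ away from it. If there is none, output $\tilde\theta$.

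Fix $\theta$, and choose $s_\star\in\mathcal N$ within $\varepsilon$ of it. Let $\mathcal E$ be the event that $s_\star$ beats every $s\in\mathcal N$ with $\eta<\|s-s_\star\|\le\rho$. This event does not involve $\tilde\theta$.

For each such $s$, (3.2) gives $\mathrm d_t(\theta,s_\star)\le \mathrm d_t(s_\star,s)/10$, so Proposition A.1 applies. For $i\ge1$, the number of net points with $i\eta<\|s-s_\star\|\le(i+1)\eta$ is at most $(1+80\kappa^2(i+1))^p\le(161\kappa^2)^{ip}$, by volume. Hence

$$
\mathbb P_\theta(\mathcal E^c)\le\sum_{i\ge1}(161\kappa^2)^{ip}\exp\Big(-\frac{mt\,i^2\eta^2}{1280\kappa^2}\Big)\le\sum_{i\ge1}e^{-i(u+1)}\le e^{-u}.
$$

Suppose that $\mathcal E$ holds and $\|\tilde\theta-\theta\|\le\rho/4$. Then $s_\star$ is a candidate, and every candidate is within $\rho$ of it. Thus $s_\star$ qualifies as an output, and no candidate more than $\eta$ away from $s_\star$ does. The error is at most $\eta+\varepsilon\le2\eta$. $\square$

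*Proof of Theorem 3.2(a).* Put $\rho_0=\infty$ and $\rho_k=1/(2\kappa^3B\sqrt{T_k})$ for $k\ge1$. By Definition 3.1(a) and Proposition 3.4, inequality (3.2) holds at horizon $T_k$ up to distance $\rho_k$, for $0\le k\le K$.

Let $j_k$ be the position of $r_k$ in the sorted list. Set

$$
u_{k-1}=\log(4j_k^2/\delta)\quad(1\le k\le K),\qquad u_K=\log(2/\delta).
$$

Then $\sum_{k=0}^Ke^{-u_k}\le\delta$. Let $\eta_k$ be the radius in Proposition 3.5 for $t=T_k$ and $u=u_k$. Since $u_{k-1}\le2\log(j_k/\delta)$,

$$
\frac{\eta_{k-1}^2}{\rho_k^2}\le\frac{CB^2r_k(\bar p+\log j_k)}m\le\frac{CM_K}m,\qquad \frac{\eta_K^2}{\rho_K^2}\le\frac{CM_K}m.
$$

When $m/M_K$ is large enough, we therefore have $2\eta_{k-1}\le\rho_k/4$ for $1\le k\le K$, and $\eta_k\le\rho_k$ for $0\le k\le K$.

Apply Proposition 3.5 at $T_0,T_1,\dots,T_K$ in turn, starting from $\tilde\theta=0$ and passing each output to the next stage. Outside an event of probability $\delta$, stage $k$ has error at most $2\eta_k$ for every $k$. Finally, $4\eta_K^2\le C\bar p/(mT_K)$. $\square$

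### 3.3 A Scalar Example

Before the general lower bound, we show where a factor of $T$ can come from. Let $p=1$, identify $\mathbb R^2$ with $\mathbb C$, and take independent $w_t\sim\mathsf N(0,I_2)$. Consider

$$
z_1=\theta+w_1,\qquad z_t=T^{-1/2}e^{\mathrm i\sqrt T\theta}+w_t\quad(2\le t\le T).
$$

Each mean moves at unit speed, so the score is exactly $\mathsf N(0,T)$. The second derivative of the log-likelihood has mean $-T$ and variance $T(T-1)$. Thus $B_{1,T}^2=\sqrt3$ and $B_{2,T}\le\sqrt2$. Yet $\theta$ and $\theta+2\pi/\sqrt T$ give the same law to every observation after the first. Distinguishing them takes order $T$ trajectories.

A product of $p$ copies does not give $pT$, because all coordinates can be resolved separately once $m\gtrsim T\log(2p)$. To gain the factor $p$, we need exponentially many aliases within distance $O(T^{-1/2})$, with no increase in the moment bounds.

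### 3.4 Isometric Aliasing Framework

**Proposition 3.6 (Isometric aliasing).** There is a universal $L\ge1$ and, for each $p$, a dimension $D=O(p^2)$ with the following property. For every $\ell$-separated set $A\subset\mathbb R^p$ there is a smooth map $F:\mathbb R^p\to\mathbb R^D$, constant on $A$, such that for all $x,v\in\mathbb R^p$,

$$
\|\partial_vF(x)\|=\|v\|,\qquad\|\partial_v^2F(x)\|\le\frac L\ell\|v\|^2.
$$

The idea is to wrap $\mathbb R^p$ around a torus and, near each $a\in A$, rotate into an orthogonal copy of the torus recentered at $a$. The rotation adds length in the radial direction. We compensate by shrinking the torus and winding around it faster.

*Proof.* By rescaling the domain and the range by the same factor, we may assume $\ell=20$.

*The torus.* Let $\Xi$ be a multiset of $n=O(p^2)$ vectors in $\{\pm1\}^p$ such that the coordinates of a uniform element are unbiased and four-wise independent [19]. (The full cube also works if the size of $D$ is of no concern.) Define

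$$
\Psi(x)=n^{-1/2}\big(e^{\mathrm i\langle\xi,x\rangle}\big)_{\xi\in\Xi}\in\mathbb C^n\cong\mathbb R^{2n}.
$$

The average of $\langle\xi,v\rangle^2$ is $\|v\|^2$, and that of $\langle\xi,v\rangle^4$ is at most $3\|v\|^4$. Using the real inner product,

$$
\|\Psi\|=1,\qquad\langle\Psi,\partial_v\Psi\rangle=0,\qquad\|\partial_v\Psi\|=\|v\|,\qquad\|\partial^2_v\Psi\|\le\sqrt3\|v\|^2. \tag{3.3}
$$

*The radial profiles.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[1,8]$ and equal to $1$ on $[2,7]$. For $\lambda\in[0,1/16]$, put

$$
\gamma=\lambda\zeta^2,\qquad\alpha(s)=\exp\Big(-\int_s^\infty\gamma(u)\,\mathrm du\Big)\in[\tfrac12,1],
$$

$$
\phi(s)=\int_s^\infty\frac{\sqrt\lambda\,\zeta(u)}{\alpha(u)}\sqrt{2u-\gamma(u)\big(u^2+\alpha(u)^2\big)}\ \mathrm du,
$$

where the integrand is zero off $[1,8]$. On $[1,8]$ the radicand is at least $2u-u^2/8\ge u$, so $\phi$ is smooth.

The value $\phi(0)$ is continuous in $\lambda$. It is zero at $\lambda=0$, and at least $5\sqrt2/4>\pi/2$ at $\lambda=1/16$. Fix $\lambda$ so that $\phi(0)=\pi/2$. Now $\alpha$ and $\phi$ are universal functions. They are constant on $[0,1]$, and equal $1$ and $0$ respectively on $[8,\infty)$. Since $\alpha'=\gamma\alpha$, they satisfy

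$$
\alpha'(s)^2+\alpha(s)^2\phi'(s)^2=2s\gamma(s)-s^2\gamma(s)^2. \tag{3.4}
$$

*The map.* If $x$ is within distance $9$ of some $a\in A$, then $a$ is unique. Write $y=x-a$ and $s=\|y\|$, and set

$$
F(x)=\alpha(s)\Big(\cos\phi(s)\,\Psi\big(a+\tfrac y{\alpha(s)}\big),\ \ \sin\phi(s)\,\Psi\big(\tfrac y{\alpha(s)}\big)\Big)\in\mathbb R^{4n}.
$$

Elsewhere set $F(x)=(\Psi(x),0)$. The formulas agree for $8\le s\le9$, and the profiles are constant near $s=0$, so $F$ is smooth. For every $a\in A$ we have $F(a)=(0,\alpha(0)\Psi(0))$.

*The first derivative.* By (3.3) and continuity, it suffices to consider $0<s<9$. Let $\dot s=\partial_vs=\langle y,v\rangle/s$, so that

$$
\partial_v(y/\alpha)=(v-\gamma\dot s\,y)/\alpha.
$$

Differentiating $F$ gives three terms: one from the outer factor $\alpha$, one from the angle $\phi$, and one from the arguments of $\Psi$. By (3.3) these are mutually orthogonal, with norms $|\alpha'\dot s|$, $|\alpha\phi'\dot s|$ and $\|v-\gamma\dot sy\|$. Therefore

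$$
\|\partial_vF\|^2=\|v\|^2+\dot s^2\big(\alpha'^2+\alpha^2\phi'^2-2s\gamma+s^2\gamma^2\big)=\|v\|^2,
$$

by (3.4).

*The second derivative.* Let $\|v\|=1$. The profiles vary only where $s\ge1$, and there $|\partial_vs|\le1$ and $|\partial_v^2s|\le1$. Also $\|y\|\le9$ and $\alpha\ge1/2$. Hence the first two directional derivatives of $\alpha\cos\phi$, $\alpha\sin\phi$ and $y/\alpha$ are bounded in norm by a universal constant. The chain rule and (3.3) then bound $\|\partial_v^2F\|$ by a universal constant. $\square$

*Proof of Theorem 3.2(b) and (c).*

**Step 1: The family.** Set $\ell_k=2L/(B\sqrt{T_k})$ and $C_0=400L^2$, so that $\ell_k\le1/10$ for $k\ge1$. Choose nested sets

$$
0\in A_1\subseteq A_2\subseteq\cdots,
$$

where $A_k$ is a maximal $\ell_k$-separated subset of $\mathbb R^p$. Let $F_k$ be the map of Proposition 3.6 for $A_k$, and let $F_0(\theta)=(\theta,0)\in\mathbb R^D$. With $k(t)=\min\{k:T_k\ge t\}$, define $\mathcal G$ by

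$$
z_t=F_{k(t)}(\theta)+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathsf N(0,I_D).
$$

**Step 2: Estimate $B_1$ and $B_2$.** For a unit vector $v$,

$$
\partial_v\log p^t_\theta=\sum_{s\le t}\langle\partial_vF_{k(s)},w_s\rangle\sim\mathsf N(0,t),\qquad
\partial_v^2\log p^t_\theta=-t+\sum_{s\le t}\langle\partial_v^2F_{k(s)},w_s\rangle.
$$

Since $\|\partial_v^2F_k\|^2\le B^2T_k/4$, it follows that

$$
\mathcal I_t(\theta)=tI_p,\qquad B_{1,t}^2=\sqrt3,\qquad B_{2,t}^2\le1+\frac{B^2T_{k(t)}}{4t}. \tag{3.5}
$$

Also $\mathrm d_1^2(\theta,\theta')=2(1-e^{-\|\theta-\theta'\|^2/8})$, which lies between $\frac3{16}\|\theta-\theta'\|^2$ and $\frac14\|\theta-\theta'\|^2$ on $\Theta$. As $B\ge2$, the family is $(3,B)$-regular at every $t$ satisfying $t\ge T_{k(t)}/2$. This includes all checkpoints.

**Step 3: Bound the divergence of aliases.** If $a\in A_k$, nesting gives $F_i(a)=F_i(0)$ for all $i\ge k$. The earlier maps are $1$-Lipschitz. Thus, for every $T$,

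$$
\mathrm{KL}(p_a^T\,\|\,p_0^T)\le\tfrac12T_{k-1}\|a\|^2\qquad(a\in A_k\cap\Theta). \tag{3.6}
$$

**Step 4: Count aliases.** Suppose that the open $\ell$-balls around the points of a set $A$ cover $\mathbb R^p$. The shell $\{2\ell\le\|x\|\le4\ell\}$ has the volume of $4^p-2^p\ge2^p$ such balls, so

$$
\#\{a\in A:\ell<\|a\|<5\ell\}\ge2^p. \tag{3.7}
$$

By maximality, this applies to $A_k$ with $\ell=\ell_k$.

**Step 5: Final result.** For (b), let $j$ attain the maximum in $M_K$, and let $J\subseteq\{1,\dots,K\}$ index the $j$ largest ratios. Put

$$
S=\bigcup_{k\in J}\{a\in A_k:\ell_k<\|a\|<5\ell_k\},\qquad N=|S|.
$$

Because $\ell_{k+1}\le\ell_k/\sqrt2$, a point lies in at most five of these shells. Hence $N\ge2^p\max\{1,j/5\}$. This gives $p\le2\log N$ and $\log j\le3\log N$, so

$$
\log(N/\delta)\ge(\bar p+\log j)/5.
$$

The set $S\cup\{0\}$ lies in $A_K\cap\Theta$, and is therefore $\ell_K$-separated. For $a\in S$ and $m\le cM_K$, (3.6) gives

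$$
m\,\mathrm{KL}(p_a^T\|p_0^T)\le\frac{50L^2m}{B^2r_{(j)}}\le50L^2c\,(\bar p+\log j)<\tfrac13\log(N/\delta)
$$

when $c$ is small. Proposition A.2 yields $R_{m,T}(\mathcal G)\ge\ell_K^2/4\ge1/(B^2T_K)$.

For (c), put

$$
\sigma^2=\min\Big\{\frac1{100},\ \frac{\bar p}{1000\,mT_{k-1}}\Big\}.
$$

If $m\le B^2r_k\bar p/(4000L^2)$, then $\sigma\ge\ell_k$. Take a maximal $\sigma$-separated subset of $A_k$ containing $0$. The open $2\sigma$-balls around its points cover $\mathbb R^p$. By (3.7), it has $N\ge2^p$ nonzero points of norm below $10\sigma\le1$. Each of these satisfies

$$
m\,\mathrm{KL}(p_a^T\|p_0^T)\le50\,mT_{k-1}\sigma^2\le\bar p/20<\tfrac13\log(N/\delta).
$$

Proposition A.2 yields $R_{m,T}(\mathcal G)\ge\sigma^2/4$. $\square$

## 4 Case Studies

We now specialize Theorem 3.2 to the sparsest and the densest checkpoints, and then turn to maximum likelihood.

### 4.1 Regularity at the Final Horizon

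This is the setting of (3.1).

**Corollary 4.1.** Let $\kappa\ge3$, $B\ge2$ and $T\ge\max\{2,C_0/B^2\}$. Let $\bar R_{m,T}$ be the supremum of $R_{m,T}(\mathcal P)$ over families that are $(\kappa,B)$-regular at horizon $T$. Then

$$
\frac{c\bar p}m\le\bar R_{m,T}\le\frac{C\bar p}m\qquad\text{if }\ \bar p\le m\le cB^2\bar pT,
$$

$$
\bar R_{m,T}\le\frac{C\bar p}{mT}\qquad\text{if }\ m\ge CB^2\bar pT.
$$

*Proof.* Take $T_1=T$, and apply Theorem 3.2(a) with $K=1$ and Theorem 3.2(c) with $k=1$. The bound $C\bar p/m$ is Proposition 3.5 with $t=1$, $\rho=\infty$ and $u=\log(1/\delta)$. $\square$

**Comparison to existing results.** The hard family has constant Fisher information, both for the whole path and conditionally at each step. It therefore also meets the Lipschitz hypotheses in Step 4 of the framework of [1]. So the whole product $B^2pT$ in (3.1) is necessary. Below it, an estimator that reads only the first observation of each trajectory is minimax optimal.

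It is suggested in [1, Section 5(b)] that expanding along Fisher–Rao geodesics might remove the factor $T$. In our family the Fisher–Rao metric is a multiple of the Euclidean metric, so these geodesics are already line segments.

**Remark 4.2 (Stationarity).** The lower bound also holds for a stationary Markov chain. Draw $x_0\sim\mathsf N(\theta,I_p)$ once, and let $z_t=(x_0,F_1(\theta)+w_t)$. The score at horizon $t$ is $\mathsf N(0,(t+1)I_p)$, and the calculation of Step 2 gives $B_{2,T}^2\le1+B^2/4$. The coordinate $x_0$ supplies identifiability. Finally, (3.6) holds for $k=1$, so the proof is unchanged.

**Remark 4.3 (A fixed process).** The family in Corollary 4.1 depends on $T$. Taking $T_k=2^{T_{k-1}}$ for $k\ge2$ gives one process that is regular at infinitely many horizons $T=T_k$. At each of them, Theorem 3.2(c) keeps the risk above $cp/(m\log T)$ for all $p\le m\le cpT/\log T$.

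### 4.2 Regularity at Every Horizon

Moment calculations for a specific model, including those in the case studies of [1], often apply to all sufficiently large horizons at once. Regularity on all prefixes changes the answer substantially.

**Corollary 4.4.**

**(a)** Let $T\ge2$, and let $\mathcal P$ be $(\kappa,B)$-regular at every horizon up to $T$. If $m\ge CB^2\bar p$, then

$$
R_{m,T}(\mathcal P)\le\frac{C\bar p}{m\,\min\{T,\ 2^{\exp(cm/B^2)}\}}.
$$

In particular, $m\ge CB^2(\bar p+\log\log_2T)$ suffices for the rate $\bar p/(mT)$.

**(b)** For each $p$ and each $B\ge\sqrt{C_0}$, there is one family $\mathcal G$, which is $(3,B)$-regular at every horizon, such that for all $m$ and $T$,

$$
R_{m,T}(\mathcal G)\ge\frac1{2B^2}\,2^{-\exp(Cm/B^2)}.
$$

*Proof.* Take $T_k=2^k$, so that $M_K=2B^2(\bar p+\log K)$.

For (a), let $K=\min\{\lfloor\log_2T\rfloor,\lceil e^{cm/B^2}\rceil\}$. Then $M_K\le2B^2(\bar p+1)+2cm$, so Theorem 3.2(a) applies when $c$ is small and $C$ is large.

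For (b), every $t$ satisfies $t\ge T_{k(t)}/2$, so Step 2 shows that $\mathcal G$ is regular at every horizon. Apply Theorem 3.2(b) with $K=\lceil e^{Cm/B^2}\rceil$, taking $C$ large enough that $m\le cM_K$. $\square$

Thus, in the worst case, $m$ trajectories can be exploited up to a length doubly exponential in $m/B^2$, and no further. If $m\le cB^2\log\log T$, part (b) gives risk at least $2^{-\sqrt{\log T}}/(2B^2)$. For fixed $p$ and $B$, this misses the target rate by a factor $T^{1-o(1)}$. No trajectory requirement independent of $T$ follows from these hypotheses.

### 4.3 Maximum Likelihood in a Stationary Markov Chain

The estimator of [1] maximizes the likelihood over a minimal $\varepsilon$-cover of $\Theta$ in the norm $\|\cdot\|_{\mathcal I_{\max}}$. Here $\varepsilon=\delta/(2\sqrt{2m})$, and $\mathcal I_{\max}\succeq\mathcal I_T(\theta)$ for all $\theta$. We call it the *discretized MLE*.

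**Theorem 4.5.**

**(a)** Let $\mathcal P$ be $(\kappa,B)$-regular at every horizon up to $T$, and take $\mathcal I_{\max}=\kappa^2TI_p$. If $m\ge CB^2p\log(mT/\delta)$, then with probability at least $1-\delta$ the discretized MLE has squared error at most $Cp\log(mT/\delta)/(mT)$.

**(b)** For every $p$ there is a family of stationary Markov chains, not depending on $m$ or $T$ and regular at every horizon with universal $(\kappa,B)$, with the following properties.

1. Let $p\le m\le cp\log T$. Let $\Theta'\subseteq\Theta$ be a closed set that comes within $T^{-1/2}$ of every point of $\Theta$. Under $\theta=0$, with probability at least $0.9$, every maximizer of the likelihood over $\Theta'$ has norm greater than $1/2$. This covers both the exact and the discretized MLE.
2. If $m\ge8\log(2/\delta)$, a sample average has squared error at most $C\bar p/(mT)$ with probability at least $1-\delta$, for every $\theta$ and $T$.

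Part (a) confirms the expectation of [1] under the stronger hypothesis of regularity on prefixes. For fixed $\kappa,B,\delta$ and $T\ge m$, its requirement is of order $p\log T$, and part (b) shows that this is sharp. Compared with Corollary 4.4(a), maximum likelihood is exponentially worse in its dependence on $T$.

In the example, distant parameters reproduce the signal of $\theta=0$ on half of their trajectories. They pay only a constant in log-likelihood per trajectory for doing so. They can also fit noise in $T^{cp}$ independent ways, which outweighs this cost until $m\asymp p\log T$.

#### 4.3.1 Proof of Theorem 4.5(a)

Take $T_k=2^k$, $K=\lfloor\log_2T\rfloor$, and $\rho_k$ as in Section 3.2. Given $\theta,\theta'$, let $k\le K$ be the largest index with $\|\theta-\theta'\|\le\rho_k$. Data processing and (3.2) give

$$
\mathrm d_T(\theta,\theta')\ge\mathrm d_{T_k}(\theta,\theta')\ge\frac{\sqrt{T_k}}{4\kappa}\|\theta-\theta'\|.
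$$

Either $k=K$, or $\|\theta-\theta'\|>\rho_{k+1}$. In both cases,

$$
\mathrm d_T(\theta,\theta')\ge c\min\{\sqrt T\|\theta-\theta'\|,\ 1/B\}. \tag{4.1}
$$

By [1, Theorem 3.6(a)], with probability at least $1-\delta$ the discretized MLE over a cover of size $N$ satisfies

$$
\mathrm d_T^2(\hat\theta,\theta)\le\frac{4\log(2N/\delta)}m+2\varepsilon^2.
$$

Here $N\le(1+2\kappa\sqrt T/\varepsilon)^p$, so the right side is at most $Cp\log(mT/\delta)/m$. The assumption on $m$ then forces the minimum in (4.1) to be its first term, and the claim follows. $\square$

#### 4.3.2 Proof of Theorem 4.5(b)

**Step 1: The family.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$
\omega(\theta)=1-\chi(8\|\theta\|),\qquad q(\theta)=\tfrac12\omega(\theta)^4,\qquad\mu(\theta)=\chi(4\|\theta\|)\,\theta.
$$

Thus $q(0)=0$, and $q=1/2$ for $\|\theta\|\ge1/4$. Also $\mu(\theta)=\theta$ for $\|\theta\|\le1/4$, and $\mu=0$ for $\|\theta\|\ge1/2$.

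Fix a unit vector $v_0$. For $l\ge2$, let $U_l$ be the ball of radius $4^{-l}$ centered at $(\frac12+2\cdot4^{-l})v_0$. These balls are disjoint and lie in $\{1/2<\|\theta\|<1\}$. By volume, the concentric ball of half the radius contains $2^{lp}$ points that are $(8^{-l}/2)$-separated. Call these the points of *level $l$*, and enumerate the points of all levels as $\theta_1,\theta_2,\dots$. For $\theta_j$ of level $l$, define

$$
g_j(\theta)=2^{-9l}\chi\big(10\cdot8^l\|\theta-\theta_j\|\big).
$$

The support of $g_j$ lies in $U_l$, and all these supports are disjoint. The function $g_j$ equals $2^{-9l}$ on its *plateau*, the ball of radius $8^{-l}/10$ around $\theta_j$.

Let $e_j(y)\in\{\pm1\}$ encode the $j$-th binary digit of $y\in[0,1)$, and set

$$
G(\theta,y)=\sum_jg_j(\theta)e_j(y).
$$

A level-$l$ term and its first two derivatives in unit directions are bounded by $C8^{-l}$. Hence $G$ is $C^2$ in $\theta$ with universal derivative bounds, and $|G|\le1/2$.

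A trajectory first draws $b\sim\mathrm{Bern}(q(\theta))$ and $x_0\sim\mathsf N(\theta,I_p)$, independently. At each time $t\ge1$ it then draws, conditionally independently,

$$
x_t\sim\mathsf N\big(b\theta+(1-b)\mu(\theta),\,I_p\big),\qquad y_t\sim(1+G(\theta,y))\,\mathrm dy.
$$

The observed process $z_t=(b,x_0,x_t,y_t)$ is a stationary Markov chain.

**Step 2: Verify regularity.** The factor $\sqrt q=\omega^2/\sqrt2$ is smooth. Its first two derivatives vanish at its zeros because $\omega\ge0$. The other factors of the density are positive and $C^2$, so the standing smoothness assumption holds.

Fix a unit vector $v$. When $b=1$, the first two derivatives of the log-probability of $b$ are bounded by $C/\omega$ and $C/\omega^2$, and this event has probability $\omega^4/2$. When $b=0$, both are bounded by $C$. Their respective $L^4$ and $L^2$ norms are therefore at most $C$.

Given $b$, the scores of $x_0,\dots,x_t,y_1,\dots,y_t$ are independent and centered, with bounded fourth moments. The corresponding second derivatives have bounded second moments. Hence

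$$
\|\partial_v\log p_\theta^t\|_{L^4}\le C\sqrt t,\qquad\|\partial_v^2\log p_\theta^t\|_{L^2}\le Ct.
$$

Keeping only the variance contributed by $x_1,\dots,x_t$ gives

$$
v^{\mathsf T}\mathcal I_t(\theta)v\ge t\big(q+(1-q)\|\partial_v\mu\|^2\big)\ge t/2,
$$

since at each $\theta$ either $q=1/2$ or $\partial_v\mu=v$. This proves (b) and (c) of Definition 3.1. In (a), the upper bound follows from $\mathcal I_1\preceq CI_p$, and the lower bound follows by data processing to $x_0$.

**Step 3: Compare likelihoods.** Under $\theta=0$, every $b$ is zero, the $x$'s are standard Gaussian, and the $y$'s are uniform. Put $n=mT$. Let $\bar x_0$ be the average of the $m$ initial vectors, and let $\bar x$ be the average of the other $n$ vectors. The log-likelihood ratio of $\theta$ against $0$ is

$$
\begin{aligned}
\Lambda(\theta)={}&m\log(1-q(\theta))+m\big(\langle\theta,\bar x_0\rangle-\tfrac12\|\theta\|^2\big)\\
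&+n\big(\langle\mu(\theta),\bar x\rangle-\tfrac12\|\mu(\theta)\|^2\big)+\sum_{i,t}\log\big(1+G(\theta,y_t^{(i)})\big).
\end{aligned}
$$

Let $W=m\|\bar x_0\|^2+n\|\bar x\|^2$. Its mean is $2p$, so $W\le40p\le40m$ with probability at least $0.95$. On this event, since $G=0$ for $\|\theta\|\le1/2$,

$$
\sup_{\|\theta\|\le1/2}\Lambda(\theta)\le W/2\le20m. \tag{4.2}
$$

Now take $l=\lfloor(\log_2T)/18\rfloor$, $\tau=2^{-9l}$ and $N=2^{lp}$. The assumption $p\le m\le cp\log T$ forces $\log T\ge1/c$. For small $c$ we therefore have $l\ge50$, and

$$
1\le\tau^2T\le2^{18},\qquad\max\Big\{32,\ \frac m{36c}\Big\}\le\log N\le n.
$$

Each level-$l$ plateau has radius at least $T^{-1/6}/10\ge T^{-1/2}$, so it meets $\Theta'$. The sums $S_j=\sum_{i,t}e_j(y_t^{(i)})$ are independent sums of $n$ uniform signs. By Proposition A.3, with probability at least $0.95$, some $j$ of level $l$ has $S_j\ge\frac14\sqrt{n\log N}$.

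On that plateau, $q=1/2$ and $\mu=0$. The second term of $\Lambda$ is at least $-m-W/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$
\Lambda(\theta)\ge\tau S_j-n\tau^2-2m-W/2\ge\Big(\frac1{24\sqrt c}-2^{18}-22\Big)m.
$$

For small universal $c$, this exceeds the bound in (4.2). Both events hold together with probability at least $0.9$, which proves the claim for $\Theta'$.

The exact MLE corresponds to $\Theta'=\Theta$. For the discretized MLE, any admissible $\mathcal I_{\max}$ dominates $(T/2)I_p$. Its grid therefore has Euclidean covering radius at most $\varepsilon\sqrt{2/T}\le T^{-1/2}$.

**Step 4: The sample average.** If at least $m/4$ trajectories have $b=1$, average $x_1,\dots,x_T$ over those trajectories. Otherwise, average them over all trajectories.

If $\|\theta\|\le1/4$, every averaged vector has conditional mean $\theta$. If $\|\theta\|>1/4$, Hoeffding's inequality shows that the first case occurs with probability at least $1-e^{-m/8}\ge1-\delta/2$. So, outside an event of probability $\delta/2$ determined by the $b$'s, the estimator is conditionally an average of at least $mT/4$ independent $\mathsf N(\theta,I_p)$ vectors. The chi-square tail bound completes the proof. $\square$

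## 5 Conclusion

We determined how many trajectories the hypotheses of Hellinger localization require. The answer is governed by the gaps between the horizons at which they hold. Its dependence on the trajectory length ranges from $T$, with one checkpoint, to $\log\log T$, with all of them. In the latter case maximum likelihood still needs $\log T$. Several questions remain.

(a) *Stationary chains.* The family in Corollary 4.4(b) changes its mean map over time. We do not know whether the iterated logarithm is necessary for stationary Markov chains that are regular at every horizon.

(b) *Specific models.* Our lower bounds concern the general hypotheses. They do not determine the trajectory requirements of the mixture and sinusoidal models in [1].

(c) *Computation.* The estimator of Section 3.2 compares exponentially many candidates in $p$. It would be useful to know when a polynomial-time method achieves $M_K$.

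## Appendix A: Additional Results on Testing

These facts are standard. We prove them in the forms used above.

**Proposition A.1 (cf. [15]).** Let $f_0,f_1$ be densities, and put $g=(f_0-f_1)/(f_0+f_1)$, with $0/0=0$. Let $X_1,\dots,X_m$ be i.i.d. from a density $f$ with $\mathrm d_H(f,f_0)\le\mathrm d_H(f_0,f_1)/10$. Then

$$
\mathbb P\Big(\sum_{i=1}^mg(X_i)\le0\Big)\le\exp\big(-m\,\mathrm d_H^2(f_0,f_1)/80\big).
$$

*Proof.* Put $\Delta^2=\int g^2(f_0+f_1)\ge\mathrm d_H^2(f_0,f_1)$. Since $\int g(f_0+f_1)=0$ and $\int g(f_0-f_1)=\Delta^2$, we have $\int gf_0=\Delta^2/2$. Also $\|g\sqrt{f_0}\|_{L^2}\le\Delta$, and $|g|\le1$ gives $\|g\sqrt f\|_{L^2}\le1.1\Delta$. By Cauchy–Schwarz,

$$
\Big|\int g(f-f_0)\Big|\le\mathrm d_H(f,f_0)\,\|g(\sqrt f+\sqrt{f_0})\|_{L^2}\le0.21\Delta^2.
$$

Thus $\int gf\ge0.29\Delta^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ yields

$$
\int e^{-g/10}f\le1-0.029\Delta^2+0.0121\Delta^2\le e^{-\Delta^2/80}.
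$$

Markov's inequality applied to $\exp(-\sum_ig(X_i)/10)$ completes the proof. $\square$

For the next two results we use the following consequence of data processing, valid for any event $E$:

$$
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{A.1}
$$

**Proposition A.2 (cf. [20]).** Let $S\subset\Theta\setminus\{0\}$ have $N\ge2$ points, with $S\cup\{0\}$ being $\sigma$-separated. If $m\,\mathrm{KL}(p_a^T\|p_0^T)<\frac13\log(N/\delta)$ for all $a\in S$, then $R_{m,T}(\mathcal P)\ge\sigma^2/4$.

*Proof.* Otherwise there is an estimator for which the disjoint events $E_a=\{\|\hat\theta-a\|<\sigma/2\}$ satisfy $\mathbb P_a(E_a)\ge1-\delta$ for all $a\in S\cup\{0\}$. Since $\mathbb P_0(E_0)\ge1-\delta$, some $a\in S$ has $\mathbb P_0(E_a)\le\delta/N$. By (A.1) and $N/\delta\ge8$,

$$
m\,\mathrm{KL}(p_a^T\|p_0^T)\ge\tfrac34\log(N/\delta)-\log2\ge\tfrac5{12}\log(N/\delta),
$$

a contradiction. $\square$

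**Proposition A.3.** Let $S_1,\dots,S_N$ be independent, each a sum of $n$ independent uniform signs. If $32\le\log N\le n$, then $\max_jS_j\ge\frac14\sqrt{n\log N}$ with probability at least $0.95$.

*Proof.* Put $\beta=\sqrt{\log N/(4n)}\le1/2$. Let $Q$ be the law of $n$ uniform signs, and let $P$ be the law of $n$ independent signs with mean $\beta$. Let $E$ be the event that their sum is at least $n\beta/2=\frac14\sqrt{n\log N}$.

Since $n\beta^2\ge8$, Chebyshev's inequality gives $P(E)\ge1/2$. Also $\mathrm{KL}(P\|Q)\le n\beta^2$. Hence (A.1) gives $Q(E)\ge\frac14e^{-2n\beta^2}=\frac14N^{-1/2}$. All $N$ sums fall short with probability at most $\exp(-\sqrt N/4)\le0.05$. $\square$
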